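# Shortest Paths on the Wagner-Whitin Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Wagner-Whitin polyhedron with $n$ periods and positive demands has a vertex for each of the $2^n$ set-up schedules, and its edges are known. We determine the distance between any two vertices in the resulting graph. A shortest path may have to give up set-ups common to both of its ends, but its length is given by an exact formula involving two words on three letters. The formula leads to an algorithm that finds the distance $\delta$ in $O(n\delta^2)$ time and a shortest path in $O(n^3)$. We then require every edge to decrease the cost. With unit demands and nonnegative time-varying costs, it is NP-hard to distinguish a vertex that is three improving edges from the optimum from one that needs more than $n/6$, although $n$ always suffice.

**Keywords:** Polyhedra, Lot-Sizing, Wagner-Whitin costs, Vertex Distance, Monotone Paths.

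## 1 Introduction

In the lot-sizing model of Wagner and Whitin [17], demands $d_1,\dots,d_n$ must be met over $n$ periods, and production in period $t$ requires a set-up $y_t=1$ at cost $f_t$. Once the production variables are eliminated, the stock $s_{t-1}$ entering period $t$ has a unit cost $h_{t-1}$. If $h\ge0$, one speaks of Wagner-Whitin costs, and the problem can be solved in linear time, see [16]. Pochet and Wolsey [13] proved that it is then equivalent to minimizing $hs+fy$ over

$$P_n=\Big\{(s,y)\in R^n\times[0,1]^n:\ s_{k-1}\ge\sum_{j=k}^t d_j(1-y_k-\dots-y_j)\ \text{ for } 1\le k\le t\le n\Big\}.$$

We take all demands to be positive. Then $P_n$ has exactly one vertex for each $y\in\{0,1\}^n$. We identify the vertex with $y$, and $y$ with its set of set-up periods. Aghezzaf and Wolsey [1] found that an edge changes $|y|$ by at most one. Pereira and Wolsey described the edges completely, and their result can be stated as follows.

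**Theorem 1.1** ([12], Theorem 3.2) *Let $y\neq z$ differ exactly in periods $t_1<\dots<t_q$. They are adjacent if and only if the signs of $z_{t_i}-y_{t_i}$ alternate and no period between $t_1$ and $t_q$ belongs to $y\cap z$.*

Thus the graph $G_n$ of $P_n$ is independent of the demands, and distance one is recognized in linear time. Here we ask for the distance $\delta(y,z)$ between two arbitrary vertices, a question that appears not to have been considered. Clearly $\delta(y,z)\le n$. However, it is not enough to look at the periods where $y$ and $z$ differ. The vertices

$$y=(10100)^m\quad\text{and}\quad z=(10010)^m \tag{1}$$

are both adjacent to $(01001)^m$, while every path that keeps their common set-ups has at least $m$ edges.

Distances have been studied on several other polyhedra, mostly with negative results. They are NP-hard to compute on perfect matching polytopes (Aichholzer et al. [2], Ito et al. [10]), on fractional knapsack polytopes (Black and Steiner [4]) and on the associahedron (Dorfer [8]). The closest positive result that we know is the algorithm of [10] for perfect matching polytopes of outerplanar graphs, where it can also be necessary to give up common elements.

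For paths that improve the objective at every edge, De Loera, Kafer and Sanità [7] proved that finding a shortest one is NP-hard, and [4] extends this to simple polytopes by a reduction from Partition. Unless P = NP, the length cannot be approximated within any constant factor on bipartite perfect matching polytopes (Cardinal and Steiner [6]), nor within $(1-\varepsilon)\ln n$ on polytopes in $R^n$ (Cardinal et al. [5]).

In Section 2 we prove an exact formula for $\delta(y,z)$. In Section 3 we evaluate it by a longest path calculation, which takes $O(n^3)$ time in general and linear time for every fixed distance. In Section 4 we show that improving paths on the same polyhedron behave quite differently. Their minimum length is NP-hard to approximate within a factor proportional to $n$, and this is best possible up to the constant.

## 2 The Distance between Two Vertices

Set $y_t=z_t=0$ for $t\notin\{1,\dots,n\}$. For $j=0,\dots,n$, *gap* $j$ lies between periods $j$ and $j+1$. A *word* $u=u_0\dots u_n$ puts one of the letters $L,O,R$ in each gap. We regard $L$ and $R$ as *tokens* moving left and right, and $O$ as an empty gap. The number of tokens is $\|u\|$. An *exchange at period* $t$ changes the letters in gaps $t-1,t$ by one of the rules

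$$RO\to OR,\qquad OL\to LO,\qquad RL\to LR.$$

An exchange of the third kind is a *crossing*.

A *routing* from $y$ to $z$ consists of a set $C\subseteq y\cap z$ and words $u,v$ such that

a) $u_j=R$ implies $j\in y\setminus C$, and $u_j=L$ implies $j+1\in y\setminus C$;

b) $v_j=R$ implies $j+1\in z\setminus C$, and $v_j=L$ implies $j\in z\setminus C$;

c) $v$ is obtained from $u$ by zero or more exchanges at periods not in $C$.

So each token starts by leaving a set-up of $y$ and ends by entering a set-up of $z$, and the set-ups in $C$ act as walls. The *value* of the routing is $|y|+|z|-2|C|-\|u\|$. In the next two proofs we write $M=|y|+|z|-2|C|$.

**Proposition 2.1** *If $G_n$ has a path with $T$ edges from $y$ to $z$, there is a routing of value at most $T$.*

**Proof.** Let the path be $y=w^0,\dots,w^T=z$, with step $r$ going from $w^{r-1}$ to $w^r$. Let $C$ consist of the periods that belong to every $w^r$. An *occurrence* is a period $t\notin C$ together with a maximal run of consecutive indices $r$ for which $w^r_t=1$. It is *initial* if the run contains $0$, and *final* if it contains $T$. No occurrence is both, and exactly $M$ are one or the other. If there are $N$ occurrences, the path makes $2N-M$ coordinate changes.

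By Theorem 1.1, two successive changed periods in a step correspond to one removed and one inserted occurrence. Join these by a *link* directed from the former to the latter. There are $2N-M-T$ links. Theorem 1.1 also gives:

(∗) If a link of step $r$ goes from period $t$ to period $t'$, then $t$ is the only set-up of $w^{r-1}$ in the closed interval between $t$ and $t'$.

Each occurrence is the tail of at most one rightward link and the head of at most one. So these links partition the occurrences into directed paths, possibly single points, which we call *right chains*. Define *left chains* in the same way. The number of right chains plus the number of left chains is $2N-(2N-M-T)=M+T$.

An initial occurrence can only begin a chain, and a final one can only end a chain. Call a chain *complete* if it contains both kinds, and let $m$ be the number of complete chains. Exactly $2M-m$ chains contain an initial or a final occurrence. Hence $2M-m\le M+T$, that is, $M-m\le T$. It remains to construct a routing with $m$ tokens.

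Take a token $R$ for each complete right chain and a token $L$ for each complete left chain. At time $r$, attach the token to the unique occurrence of its chain whose run contains $r$. Suppose this occurrence is in period $t$. If it is initial, place the token *outward*, meaning $R$ in gap $t$ and $L$ in gap $t-1$. Otherwise place it *inward*, meaning $R$ in gap $t-1$ and $L$ in gap $t$.

At time $0$ the tokens occupy distinct gaps. Indeed, a conflict in gap $t$ would involve an $R$ at period $t$ and an $L$ at period $t+1$. By (∗), each of the two initial occurrences would have to be removed strictly before the other. So we obtain a word $u$ satisfying a).

We now pass from the placement at time $r-1$ to that at time $r$ by exchanges. Only the tokens of occurrences removed in step $r$ move. Each of them has a link to follow, as its chain is complete.

First we turn these tokens outward where necessary. Suppose the occurrence is in period $t$ and is not initial. If it has both tokens, make a crossing at $t$. If it has only an $R$, then $w^{r-1}_{t+1}=0$ by (∗), so gap $t$ is empty and we use $RO\to OR$. The case of a single $L$ is symmetric.

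Each moving token is now in the first gap spanned by its link. By (∗) the gaps spanned by that link contain no other token, and different links of the step span different gaps. We slide the token through the empty gaps to the last one, where it is inward at the head of the link.

None of these exchanges is at a period of $C$. At time $T$ all tokens are inward at final occurrences, so the resulting word $v$ satisfies b) and c). ∎

For the converse we use a height function, a device familiar from the theory of tilings [14]. For a word $x$ and $0\le t\le n+1$, let $H_x(t)$ be the number of $L$'s minus the number of $R$'s in gaps $0,\dots,t-1$. An exchange at $t$ raises the height at $t$ by two if it is a crossing, and by one otherwise. All other heights are unchanged.

**Proposition 2.2** *If there is a routing of value $T$, then $G_n$ has a walk with $T$ edges from $y$ to $z$.*

**Proof.** Fix a sequence of exchanges as in c), and let $X$ be its number of crossings. For each integer $c$, define $w^c\in\{0,1\}^n$ by setting $w^c_t=1$ exactly when one of the following holds:

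i) $t\in C$;

ii) $t\in y\setminus C$ and $c<H_u(t)$;

iii) some crossing at $t$ raises the height from $c-1$ to $c+1$;

iv) $t\in z\setminus C$ and $c>H_v(t)$.

Then $w^c=y$ for $c\le-n-1$ and $w^c=z$ for $c\ge n+1$. If $t\notin C$ and the height at $t$ ever takes the value $c$, then $w^c_t=0$. So as $c$ increases, coordinate $t\notin C$ changes $y_t+z_t$ times, plus twice for each crossing at $t$. Altogether there are $M+2X$ changes.

Cut the journey of each token at its crossings. This gives $\|u\|+2X$ *legs*. Consider a leg of an $R$ that starts in gap $t$ and ends in gap $t'-1\ge t$. During the leg the set of tokens on its left does not change. Thus the heights immediately to its left and right keep constant values $c+1$ and $c$. We compare $w^c$ and $w^{c+1}$ on $[t,t']$.

At the start of the leg, either $t\in y\setminus C$ and $H_u(t)=c+1$, or a crossing has just raised the height at $t$ from $c-1$ to $c+1$. In both cases $w^c_t=1$ and $w^{c+1}_t=0$.

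At the end, either $t'\in z\setminus C$ and $H_v(t')=c$, or a crossing is about to raise the height at $t'$ from $c$ to $c+2$. In both cases $w^c_{t'}=0$ and $w^{c+1}_{t'}=1$.

At each period strictly between $t$ and $t'$, the token makes an exchange that raises the height from $c$ to $c+1$. Such a period belongs to neither $w^c$ nor $w^{c+1}$.

The same holds for a leg of an $L$, with left and right interchanged. Thus each leg joins a removal and an insertion made between some $w^c$ and $w^{c+1}$, with only common zeros between them. Different legs give different triples $(c,t,t')$, because $(c,t)$ determines the initial set-up or the crossing at which the leg starts, and the sign of $t'-t$ determines the token.

Suppose that there are $q_c$ changes between $w^c$ and $w^{c+1}$, joined by $l_c$ legs. The legs group these changes into $q_c-l_c$ blocks lying in disjoint intervals. Within a block the signs alternate and there is no common set-up. By Theorem 1.1, changing the blocks one at a time is a walk in $G_n$. Its total length over all $c$ is $(M+2X)-(\|u\|+2X)=T$. ∎

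Together the two propositions give the formula.

**Theorem 2.3** *For all vertices $y,z$ of $P_n$,*

$$\delta(y,z)=|y|+|z|-\max\{\,2|C|+\|u\|:\ (C,u,v)\text{ is a routing from }y\text{ to }z\,\}.$$

**Example.** Let $y=01010010$ and $z=11001011$. These vertices are not adjacent, and a path keeping the common set-ups 2 and 7 needs three edges. Take

$$C=\emptyset,\qquad u=OLRLROLRO,\qquad v=OLLORLRRO.$$

Exchanges at periods $5,3,6,4$ turn $u$ into $v$, so this is a routing of value $3+5-6=2$. The heights in periods $1,\dots,8$ are $H_u=(0,1,0,1,0,0,1,0)$ and $H_v=(0,1,2,2,1,2,1,0)$. The crossings at 3 and 6 both raise the height from 0 to 2. Proposition 2.2 gives the shortest path $w^0=y$, $w^1=10100101$, $w^2=z$.

## 3 Finding a Shortest Path

To evaluate the formula, we show that condition c) can be checked with two counters, provided that $u$ and $v$ may be read at different speeds.

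A *scan* reads both words from left to right. Each move reads either a token from one word, or an $O$ from both words at once. Its state is $(i,j,p,q)$. Here $i$ and $j$ are the numbers of letters read from $u$ and $v$, $p$ is the number of $R$'s read from $u$ minus the number read from $v$, and $q$ is the number of $L$'s read from $v$ minus the number read from $u$. We require $p,q\ge0$ throughout, and $p=q=0$ when both words have been read. Note that

$$p-q=i-j,\qquad p+q=H_v(j)-H_u(i). \tag{2}$$

With the order $L<O<R$, an exchange sorts two neighboring letters. Reachability by such exchanges is the order of a multinomial lattice [3], and the next proof uses its standard description by inversions.

**Proposition 3.1** *Condition c) holds if and only if $u$ and $v$ have a scan that passes through $(t,t,0,0)$ for every $t\in C$.*

**Proof.** Cutting both words at the periods of $C$ and treating the pieces separately, we may assume $C=\emptyset$. Either condition implies that each letter appears equally often in $u$ and $v$. Identify the $k$th copy of a letter in $u$ with its $k$th copy in $v$. The requirement $p,q\ge 0$ then says that each $R$ is read first in $u$ and each $L$ is read first in $v$.

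Suppose that a scan exists, and that a letter $A$ precedes a letter $B$ in $u$, with $A<B$. As $A\ne R$, it is read in $v$ no later than in $u$. As $B\ne L$, it is read in $u$ no later than in $v$. So $A$ also precedes $B$ in $v$. Hence every pair whose order differs in the two words has its larger letter first in $u$. Bubble sort transforms $u$ into $v$ by interchanging each such pair once and no other pair, so it uses only exchanges.

Conversely, suppose that c) holds, and make legal moves for as long as possible. If $v$ is exhausted, the unread letters of $u$ are all $L$'s and can be read. The case where $u$ is exhausted is symmetric. Otherwise let $A$ and $B$ be the first unread letters of $u$ and $v$. If no move is possible, then $A\in\{L,O\}$, $B\in\{O,R\}$, they are not both $O$, and neither has been read in the other word. Thus $A<B$, and $A$ precedes $B$ in $u$ but follows it in $v$. Exchanges cannot produce this. ∎

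We now choose the words and the scan together. Let $\mathcal N$ be the acyclic network whose nodes are the integer vectors $(i,j,p,q)$ with $0\le i,j\le n+1$, $p,q\ge0$, $p+q\le 2n+2$ and $p-q=i-j$. The following arcs leave $(i,j,p,q)$ whenever the head is a node.

| Move | Condition | Head | Weight |
|---|---|---|---|
| $u_i=R$ | $y_i=1$ | $(i+1,j,p+1,q)$ | 1 |
| $v_j=R$ | $z_{j+1}=1$ | $(i,j+1,p-1,q)$ | 0 |
| $v_j=L$ | $z_j=1$ | $(i,j+1,p,q+1)$ | 1 |
| $u_i=L$ | $y_{i+1}=1$ | $(i+1,j,p,q-1)$ | 0 |
| $u_i=v_j=O$ | none | $(i+1,j+1,p,q)$ | 0 |

For each $t\in y\cap z$, add a copy $[t]$ of the node $(t,t,0,0)$. It has entering arcs from $(t-1,t-1,0,0)$ and, if it exists, from $[t-1]$. These have weight 2. It also has an arc of weight 0 to $(t+1,t+1,0,0)$. All the added arcs represent reading an $O$ from both words. A *full path* goes from $(0,0,0,0)$ to $(n+1,n+1,0,0)$.

**Proposition 3.2**
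*i) A full path of weight $W$ gives a routing of value $|y|+|z|-W$.*
*ii) A routing of value $T$ gives a full path of weight $|y|+|z|-T$ on which $p+q\le T$.*

**Proof.** i) The path spells two words $u,v$ and a scan. Let $C$ be the set of $t$ such that $[t]$ is visited. Both words have $O$ in the gaps next to periods of $C$, so the arc conditions imply a) and b). Proposition 3.1 gives c), and $W=\|u\|+2|C|$.

ii) Let $t\in C$. By a) and b), $u_{t-1}\ge O\ge v_{t-1}$. Only exchanges at period $t-1$ can affect gap $t-1$, and they increase its letter. Hence $u_{t-1}=v_{t-1}=O$, and symmetrically $u_t=v_t=O$. The scan of Proposition 3.1 therefore enters and leaves $(t,t,0,0)$ by reading $O$'s, and we can use $[t]$ in its place. This gives a full path of weight $\|u\|+2|C|$.

Let $m_L$ and $m_R$ be the numbers of tokens of each kind. In $u$, the $R$'s in gaps before $i$ and the $L$'s in gaps from $i$ onward leave distinct set-ups of $y\setminus C$. There are $m_L-H_u(i)$ of these tokens, so $m_L-H_u(i)\le|y|-|C|$. In $v$, the $L$'s in gaps before $j$ and the $R$'s in gaps from $j$ onward enter distinct set-ups of $z\setminus C$, so $m_R+H_v(j)\le|z|-|C|$. Adding these inequalities and using (2) gives $p+q\le T$. ∎

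**The Distance Algorithm.**

*Initialization.* Set $b=1$.

*Iteration.* Find the maximum weight $W_b$ of a full path using only nodes with $p+q\le b$. Let $\delta_b=|y|+|z|-W_b$. If $\delta_b>b$, double $b$ and repeat.

*Termination.* Return $\delta_b$.

**Theorem 3.3** *The distance $\delta$ between two distinct vertices of $P_n$ can be found in $O(n\delta^2)$ time, and a shortest path in $O(n\delta^2+n^2)$ time. Both bounds are $O(n^3)$.*

**Proof.** The path that reads only $O$'s is always available. By Theorem 2.3 and Proposition 3.2, $\delta_b\ge\delta$, with equality when $b\ge\delta$. So the algorithm stops at the first power of two with $b\ge\delta$, and returns $\delta$. As $(i,p,q)$ determines $j$, an iteration involves $O(nb^2)$ nodes and arcs, which can be processed in order of increasing $i+j$. The total time is $O(n\delta^2)$.

From the optimal routing, bubble sort gives the exchanges in $O(n^2)$ time. The vectors $w^c$ and the blocks of Proposition 2.2 then take a further $O(n^2)$. Finally, $\delta\le n$. ∎

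**Corollary.** *For every fixed $k$, one can test in $O(n)$ time whether $\delta(y,z)\le k$.*

The case $k=1$ recovers the time bound for the adjacency test of [12].

## 4 Improving Paths

Now let rational data with $h\ge0$ be given. Let $\nu_w(t)$ be the first set-up of $w$ in period $t$ or later, or $n+1$ if there is none. The cost of the vertex $w$ is

$$\phi(w)=\sum_{t=1}^n f_tw_t+\sum_{t=1}^n h_{t-1}\sum_{j=t}^{\nu_w(t)-1}d_j .$$

A path is *improving* if $\phi$ decreases strictly along every edge. Let $\mu(y)$ be the minimum length of an improving path from $y$ to an optimal vertex. We first record what can be done efficiently. Part i) is Naddef's argument for 0-1 polytopes [11].

**Proposition 4.1**
*i) An improving path with at most $n$ edges from $y$ to an optimal vertex can be found in polynomial time.*
*ii) One can decide in polynomial time whether $\mu(y)\le2$.*

**Proof.** i) Fix an optimal vertex $z$. If the current vertex $w$ is not optimal, consider the face of $P_n$ obtained by fixing the set-up variables on which $w$ and $z$ agree. It contains $z$, so it has an improving edge at $w$, which can be found by linear programming. The edge is bounded because $h\ge0$. Its other end agrees with $z$ in more periods than $w$ does.

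ii) Suppose that $y$ is not optimal, and consider the pairs $(w,x)$ with $\delta(y,w)\le1$ and $\delta(w,x)\le1$. By Theorem 1.1, a finite automaton reading the periods in order can check these conditions. Also $\phi$ is a sum of terms depending on pairs of successive set-ups, including dummy set-ups at $0$ and $n+1$. So $(\phi(x),\phi(w))$ can be minimized lexicographically by dynamic programming. A state consists of the period, the latest set-ups of $w$ and $x$, and the state of the automaton. We have $\mu(y)\le2$ exactly when the minimizing $x$ is optimal and $\phi(w)<\phi(y)$. ∎

For the negative result, take an integer $k\ge2$ and positive integers $a_1,\dots,a_r,B$ with $\sum_i a_i=kB$. Write $a(J)=\sum_{i\in J}a_i$. An *equal partition* divides $\{1,\dots,r\}$ into $k$ sets $J$ with $a(J)=B$.

We construct an instance in which an improving path can use the shortcut in (1) only if an equal partition exists. Shortcuts of this kind, in which two long moves replace many short ones, are also used in [6].

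All demands are 1. Given a vertex $z$ and positive weights $\gamma_t$, set $h_{t-1}=\gamma_tz_t$ and $f_t=\gamma_t(1-z_t)$. Then

$$\phi(w)=\sum_{t\notin z}\gamma_tw_t+\sum_{t\in z}\gamma_t(\nu_w(t)-t), \tag{3}$$

and $z$ is the only optimal vertex. For an integer $m\ge1$ and $0\le j<k$, let

$$\beta=3m+1,\qquad K=(m+1)(\beta+3),$$

$$e_j=2(k-j)+r+kB(k+1-j)+\binom{k-j+1}{2},$$

$$\Gamma=e_0,\qquad\theta_j=\Gamma+1+k-j+jB-e_j .$$

As $e_j\le e_0$, each $\theta_j$ is positive. The horizon consists of the following blocks, in the order listed.

| Block | $y$ | $z$ | Weights $\gamma$ |
|---|---|---|---|
| $m$ cells, each | $10100$ | $10010$ | $\beta,1,1,1,1$ |
| gate | $10$ | $10$ | $K\Gamma+\beta,\ K$ |
| source | $1^k$ | $0^k$ | $K,\dots,K$ |
| item $i$, for $i=1,\dots,r$ | $0^{k+1}1$ | $1\,0^{k+1}$ | $Ka_i,K,\dots,K$ |
| clock | $0^k1$ | $1\,0^k$ | $K,K\theta_{k-1},\dots,K\theta_0$ |
| sink | $0^k$ | $1^k$ | $K,\dots,K$ |

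Let $g$ be the first period of the gate. Write $\phi=\phi_0+K\phi_1$, where $\phi_0(w)$ consists of the terms of (3) belonging to the cells, together with $\beta(\nu_w(g)-g)$. Directly from (3) we obtain:

**Observation 1** *The function $\phi_1$ is integer-valued and depends only on the periods from $g$ onward. Among vertices with $w_g=1$, $\phi_0$ depends only on the cells. We have $\phi_0(y)=3m<\beta$, and $\phi_0(w)\ge\beta$ if $w$ lacks the set-up at $g$ or in the first period of some cell.*

For $0\le j<k$ and $J\subseteq\{1,\dots,r\}$, define a pattern $S(j,J)$ on the periods from $g$ onward. The gate is $10$, the source is $1^{k-j}0^j$, and the sink is $0^{k-j}1^j$. Each remaining block has a single set-up. Its distance from the first period of the block is $k-j$ for the clock and the items in $J$, and $k+1-j$ for the other items. Thus $y$ has the pattern $S(0,\emptyset)$.

The contributions to $\phi_1$ are $k-j$ from the source, $r+kB(k+1-j)-a(J)$ from the items, $k-j+\theta_j$ from the clock, and $\binom{k-j+1}2$ from the sink. Hence

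$$\phi_1(S(j,J))=\Gamma+1+k-j+\big(jB-a(J)\big). \tag{4}$$

**Proposition 4.2**
*i) If an equal partition exists, then $\mu(y)\le k+1$.*
*ii) Otherwise $\mu(y)>m$.*

**Proof.** i) Let $J_j$ be the union of the first $j$ parts. For $0\le j<k$, let $w^j$ have the cells of $y$ followed by $S(j,J_j)$. Let $w^k$ have every cell equal to $01001$, the gate equal to $01$, and the remaining blocks as in $z$. Let $w^{k+1}=z$.

From left to right, each of the first $k$ steps removes the last set-up of the source, inserts and removes a set-up in each item and in the clock, and fills the last empty period of the sink. In step $k$ this alternating sequence is preceded by alternating changes in the cells and the gate, ending with an insertion. Step $k+1$ makes alternating changes in the cells and the gate only. No step passes over a common set-up, so all are edges.

By (4) for $j<k$, and directly for $j=k$, we have $\phi_1(w^j)=\Gamma+1+k-j$. Also $\phi_0(w^j)=3m$ for $j<k$, and $\phi_0(w^k)=m(\beta+3)+\beta<K$. As $\phi(z)=0$, the path is improving.

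ii) We first show that if an improving path from $y$ removes the set-up at $g$, then an equal partition exists. Stop the path at its first vertex $x$ with $x_g=0$.

Each step before the last lies entirely on one side of $g$. By Observation 1, a step on the left decreases $\phi_0$ and fixes $\phi_1$, while a step on the right decreases $\phi_1$ and fixes $\phi_0$. The last step raises $\phi_0$ from at most $3m$ to at least $\beta$, so it also decreases $\phi_1$. Call the steps that decrease $\phi_1$ *main steps*, and let $l$ be their number. Then

$$\phi_1(x)\le\Gamma+1+k-l .$$

The gate contributes $\Gamma+1$ to $\phi_1(x)$ if it is $01$, and at least $2\Gamma\ge\Gamma+1$ if it is $00$. So $l\le k$. By Theorem 1.1, a step changes the number of set-ups in any interval by at most one. Thus $x$ has at least $k-l$ set-ups in the source and at least $k-l$ empty periods in the sink, giving

$$\phi_1(x)\ge\Gamma+1+2(k-l).$$

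It follows that $l=k$ and $\phi_1(x)=\Gamma+1$. Therefore $x$ agrees with $z$ beyond the gate. Moreover each main step decreases $\phi_1$ by exactly one, decreases the number of set-ups in the source by one, and increases the number in the sink by one.

These facts determine the form of the main steps. Suppose that the source is $1^{k-j+1}0^{j-1}$ before main step $j$. The changes in the source alternate and have sum $-1$, so the last of them is a removal. All its empty periods follow all its set-ups, so there is one removal and no insertion. The step reaches the sink without passing over a common set-up, so it removes the last set-up of the source. By induction the source is $1^{k-j}0^j$ after $j$ main steps. For $j<k$ its first set-up is kept, and so the gate remains $10$. The same argument, working backward from $x$ with left and right interchanged, shows that the sink is $0^{k-j}1^j$ after $j$ main steps.

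Between source and sink, a main step thus keeps no set-up, and its changes begin with an insertion and end with a removal. So each of the $r+1$ set-ups there, taken in order, moves at least one period to the left. In $k$ steps the set-up of the clock moves $k$ periods, and that of each item moves $k+1$. Hence the former always moves by one period, while each of the latter moves by two periods exactly once.

Let $J_j$ be the set of items that have made their double move within the first $j$ main steps. For $j<k$ the pattern after $j$ main steps is $S(j,J_j)$. As $\phi_1$ then equals $\Gamma+1+k-j$, (4) gives $a(J_j)=jB$. Also $a(J_k)=kB$. The sets $J_j\setminus J_{j-1}$ form an equal partition.

Consequently, if there is no equal partition, every improving path from $y$ keeps the set-up at $g$. Then $\phi_0\le3m$ throughout, and so the first set-up of every cell is also kept. Each step is confined to one cell or to the periods beyond $g$. As $y$ and $z$ differ in all $m+1$ of these regions, $\mu(y)>m$. ∎

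**Theorem 4.3** *Consider instances with unit demands, nonnegative integer costs $h,f$, and a unique optimal vertex.*
*i) With costs written in binary, it is NP-hard to distinguish $\mu(y)\le3$ from $\mu(y)>n/6$.*
*ii) For every fixed $0<\varepsilon<1$, it is NP-hard to approximate $\mu(y)$ within a factor $n^{1-\varepsilon}$, even if the costs are bounded by a polynomial in $n$.*

**Proof.** The construction has $n=5m+n_0$ periods, where $n_0=r(k+2)+3k+3$.

i) For $k=2$, the existence of an equal partition is the NP-complete Partition problem [9]. Take $m=n_0$, so that $n=6m$, and apply Proposition 4.2.

ii) With $k$ part of the input, deciding whether an equal partition exists includes 3-Partition. It is therefore NP-complete even when $r=3k$ and $B$ is polynomially bounded in $k$ [9]. Take $m=(6n_0)^{\lceil1/\varepsilon\rceil}$. All weights are then polynomially bounded. As $n\le6m$ and $n^{\varepsilon}\ge6n_0$, the ratio between the two cases of Proposition 4.2 exceeds $m/(k+1)\ge n/(6n_0)\ge n^{1-\varepsilon}$. ∎

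By Proposition 4.1, the 3 in part i) cannot be replaced by 2 unless P = NP, and $n/6$ cannot be replaced by $n$.

## 5 Concluding Remarks

Distances on $P_n$ can be computed exactly in polynomial time, whereas for improving paths no polynomial algorithm beats the elementary factor $n$ by more than a constant unless P = NP. Both statements count edges, and so they do not account for degenerate simplex pivots.

The reduction uses costs that vary from period to period, and we do not know the complexity of $\mu(y)$ when set-up and storage costs are constant. We also leave open whether $\delta(y,z)$ can be found in $O(n^2)$ time, and whether a formula like that of Theorem 2.3 holds with backlogging or start-up costs.
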